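\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ff{\varphi}
\def\ga{\gamma}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Exact rate of convergence of the Gradient Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper continues Temlyakov's study of greedy expansions in convex
optimization. His Gradient Greedy Algorithm GGA$(t,b,\mu)$ computes its
coefficients from a weakness parameter $t$, a tuning parameter $b\in(0,1]$,
and a majorant $\mu$ of the modulus of smoothness. He proved convergence and
a rate of convergence for $b<1$. For $\mu(u)=\ga u^q$, $1<q\le2$, we find the
exact range of $b$ and the exact rate. Put $b_q:=(1-2^{-1/(q-1)})^{1-q}$. The
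algorithm converges for all functions and dictionaries if and only if $b<b_q$.
In that case its worst error has the order $m^{-\theta(q-1)/(q+\theta)}$, where
$\theta=t(1-b/b_q)$. This improves the known exponent for every $b$, and a
single function attains this order at all iterations. In particular, $b=1$ can
be used with every power majorant. We show that it cannot be used with a
general majorant: for $\mu(u)=u/\ln(1+1/u)$ the GGA$(t,1,\mu)$ may diverge in a
space isomorphic to a Hilbert space.
\end{abstract}

\section{Introduction}

This paper is a sequel to Temlyakov's paper \cite{T}, where greedy expansions
were carried over from approximation in Banach spaces to minimization of a
convex function. An expansion adds one element of a dictionary at each
iteration and never revises the earlier coefficients. We determine how far the
results of \cite{T} on the adaptive algorithm GGA$(t,b,\mu)$ can be improved.

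We first recall the setting. Let $X$ be a real Banach space. A {\it dictionary}
is a symmetric subset $\D$ of the unit ball with dense linear span. Its closed
convex hull is denoted by $A_1(\D)$. We call a convex Fr\'echet differentiable
function $E$ on $X$ {\it admissible} if the set $D:=\{x:E(x)\le E(0)\}$ is
bounded and $E'$ is bounded on $D$. Put
$$
\rho(E,S,u):=\frac12\sup_{x\in S,\,\|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr),
$$
$$
E_\D(x):=\sup_{g\in\D}\<-E'(x),g\>.
$$
Throughout the paper $1<q\le2$, $p:=q/(q-1)$, $x_+:=\max(x,0)$, and
$$
b_q:=\bigl(1-2^{-1/(q-1)}\bigr)^{1-q}.
$$
Thus $b_q>1$, $b_2=2$, $b_{3/2}=2/\sqrt3$, and $b_q\to1$ as $q\to1$.

Lemma 1.1 of \cite{T} bounds the error of linearization by twice the modulus of
smoothness. Here is its sharp form for power moduli.

\begin{Lemma}\label{L1.1}
Let $E$ be convex and Fr\'echet differentiable, and let
$\rho(E,S,u)\le\ga u^q$. If $\|y\|\le1$, $c>0$, and the segment $[x,x+cy]$ lies
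in $S$, then
\begin{equation}\label{1.1}
E(x+cy)-E(x)-c\<E'(x),y\>\le 2\ga c^q/b_q.
\end{equation}
The constant is attained by the function $(2\ga/b_q)x_+^q$ on $\R$, because
\begin{equation}\label{1.2}
(x+u)_+^q+(x-u)_+^q-2x_+^q\le b_q|u|^q,\qquad x,u\in\R.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\lambda:=2^{-1/(q-1)}$, so that $\lambda\le1/2$ and $2\lambda^q=\lambda$.
The function $h(v):=E(x+vy)-E(x)-v\<E'(x),y\>$ is nonnegative, and $h(v)=o(v)$
as $v\to0$. For $0<v\le c$ the second difference with center $\lambda v$ and
step $(1-\lambda)v$ gives
$$
h(v)\le2h(\lambda v)+2\ga(1-\lambda)^qv^q.
$$
By iteration,
$$
h(c)\le 2^nh(\lambda^nc)+2\ga(1-\lambda)^qc^q\sum_{k=0}^{n-1}\lambda^k.
$$
The first term tends to $0$, and (\ref{1.1}) follows.

In (\ref{1.2}) let $u>0$. For $x\le0$ the left side is at most $u^q$. For
$x\ge u$ it does not increase in $x$, since $x^{q-1}$ is concave. For
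$0\le x\le u$ convexity gives
$(x+u)^q\le\lambda^{1-q}x^q+(1-\lambda)^{1-q}u^q=2x^q+b_qu^q$.
\end{proof}

Let $\mu$ be a continuous majorant of $\rho(E,D,\cdot)$. For all majorants in
this paper $\mu(u)/u$ increases strictly from $0$ to $\infty$, so that equation
(\ref{1.3}) below has exactly one solution. The following algorithm is defined
in \cite{T} for $b\in(0,1]$. We allow any $b>0$.

\medskip
{\bf Gradient Greedy Algorithm with parameters $(\tau,b,\mu)$
(GGA$(\tau,b,\mu)$).} Let $\tau=\{t_m\}$, $t_m\in(0,1]$, and $G_0:=0$. If
$E'(G_{m-1})=0$, the algorithm stays at $G_{m-1}$. Otherwise the $m$th
iteration is as follows.

(1) Select $\ff_m\in\D$ with $\<-E'(G_{m-1}),\ff_m\>\ge t_mE_\D(G_{m-1})$.

(2) Let $c_m>0$ solve
\begin{equation}\label{1.3}
\mu(c_m)=\frac{t_mb}{2}c_mE_\D(G_{m-1}).
\end{equation}

(3) Put $G_m:=G_{m-1}+c_m\ff_m$.

\medskip
Any sequence $\{G_m\}$ obtained in this way is a {\it realization}. If $t_m=t$
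for all $m$, we write GGA$(t,b,\mu)$. For this case Theorems 5.1 and 5.3 of
\cite{T} give the following.

\begin{Theorem}[\cite{T}]\label{T1.1}
Let $E$ be admissible, $\rho(E,D,u)\le\mu(u)$, and $b\in(0,1)$. Then
$E(G_m)\to\inf E$ for the GGA$(t,b,\mu)$.
\end{Theorem}

\begin{Theorem}[\cite{T}]\label{T1.2}
If, in addition, $\mu(u)=\ga u^q$, then
\begin{equation}\label{1.4}
E(G_m)-\inf_{x\in A_1(\D)}E(x)\le Cm^{-\frac{\theta(q-1)}{q+\theta}}
\end{equation}
with $\theta=t(1-b)$.
\end{Theorem}

In Section 2 we prove (\ref{1.4}) with $\theta=t(1-b/b_q)$ for all $b<b_q$. Our
main results are two examples, both based on the lemmas of Section 3. Theorem
\ref{T4.1} shows that the new bound has the exact order for all $t$, $q$, and
$b<b_q$, and that the algorithm may diverge for every $b\ge b_q$. Theorem
\ref{T5.1} shows that Theorem \ref{T1.1} is false at the endpoint $b=1$.

The rule (\ref{1.3}) comes from the Dual Greedy Algorithm DGA$(t,b,\mu)$ of
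\cite{T07}; see \cite{T23} and \cite{ST} for recent work on that algorithm. Its
analysis contains the same factor $1-b$, and it is remarked in \cite{T23} that
the Banach space technique fails at $b=1$. For approximation in a Hilbert space
the factor $1-b/2$ was obtained in \cite{T07}. For $q=2$ inequality (\ref{1.1})
is the usual descent lemma, so in that case the upper bound needs no new idea.
The iteration in the proof of (\ref{1.1}) is a dual form of Lindqvist's
iteration of Clarkson's inequality \cite{L}.

The closest lower bounds that we know concern the Pure Greedy Algorithm. They
are due to Livshitz and Temlyakov \cite{LT} and, in sharp form, to Klusowski
and Siegel \cite{KS}. From these papers we take the plan of prescribing a
trajectory first and fitting a dictionary to it afterwards. The convex
interpolation in Lemma \ref{L3.2} follows the approach of \cite{THG} and
\cite{ALM}. Section 5 uses a smoothed maximum of coordinates, a function
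familiar from the complexity bounds of Nemirovsky and Yudin \cite{NY}.

We close with a comparison of optimization and approximation. Let $X$ be a
Hilbert space, $\mu(u)=u^2$, and $t=b=1$. For $E(x)=\|f-x\|^2$, $f\in A_1(\D)$,
and a normalized dictionary the GGA is the Pure Greedy Algorithm. Then
$E(G_m)=O(m^{-1/3})$ by \cite{DT}, and the sharp exponent is $0.36\ldots$ by
\cite{KS}. For a general convex $E$ with the same smoothness Theorem \ref{T1.2}
does not apply, and our results show that the exact exponent is $1/5$. Thus
optimization is strictly harder for this algorithm, even in a Hilbert space.

\section{Convergence and rate of convergence of the GGA$(\tau,b,\mu)$ for
$b<b_q$}

\begin{Theorem}\label{T2.1}
Let $E$ be admissible, $\rho(E,D,u)\le\mu(u)=\ga u^q$, and $0<b<b_q$. Let
$\tau$ be nonincreasing and $\theta_m:=t_m(1-b/b_q)$. Then for every $M\ge1$
each realization of the GGA$(\tau,b,\mu)$ satisfies
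$$
E(G_m)-\inf_{x/M\in A_1(\D)}E(x)\le
C\Bigl(1+\sum_{k=1}^mt_k^p\Bigr)^{-\frac{\theta_m(q-1)}{q+\theta_m}},
$$
where $C$ depends only on $b$, $\ga$, $q$, $M$, and the value of the left side
at $m=0$. In particular, $E(G_m)\to\inf E$ for the GGA$(t,b,\mu)$.
\end{Theorem}
\begin{proof}
We may assume that $r_m:=E_\D(G_{m-1})>0$. Suppose that $G_{m-1}\in D$, and let
$c^*>0$ be the largest $v$ with $E(G_{m-1}+v\ff_m)\le E(G_{m-1})$. If
$c^*\le c_m$, then (\ref{1.1}) and (\ref{1.3}) give
$$
0\le-t_mr_mc^*+2\ga(c^*)^q/b_q\le-\theta_mr_mc^*<0,
$$
which is impossible. Hence $[G_{m-1},G_m]\subset D$, and (\ref{1.1}) gives
\begin{equation}\label{2.1}
E(G_m)\le E(G_{m-1})-\theta_mc_mr_m.
\end{equation}
By induction this holds for all $m$.

From here we follow \cite{T}. Let $a_m$ be the difference to be estimated and
$B_m:=M+\sum_{k\le m}c_k$. Since $\{a_m\}$ decreases, we may assume $a_m>0$. If
$x/M\in A_1(\D)$, then
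$E(G_{m-1})-E(x)\le\<-E'(G_{m-1}),x-G_{m-1}\>\le B_{m-1}r_m$. Thus
\begin{equation}\label{2.2}
a_{m-1}\le B_{m-1}r_m,
\end{equation}
and $a_m\le a_{m-1}(1-\theta_mc_m/B_{m-1})$. We multiply the latter inequality
by $B_m^{\theta_m}\le B_{m-1}^{\theta_m}(1+\theta_mc_m/B_{m-1})$ and use the
monotonicity of $\theta_m$. This gives $a_mB_m^{\theta_m}\le a_0M$.

Next, let $z_m:=(a_m/B_m^q)^{p-1}$ and $A:=(1-b/b_q)(b/(2\ga))^{p-1}$. By
(\ref{1.3}) and (\ref{2.2}), $\theta_mc_m/B_{m-1}\ge At_m^pz_{m-1}$. Since
$p-1\ge1$, we get $z_m\le z_{m-1}(1-At_m^pz_{m-1})$, and therefore
$z_m^{-1}\ge z_0^{-1}+A\sum_{k\le m}t_k^p$. The bound now follows from
$$
a_m^{q+\theta_m}=(a_mB_m^{\theta_m})^qz_m^{\theta_m(q-1)}.
$$
Convergence follows because $M$ is arbitrary and the span of $\D$ is dense.
\end{proof}

\section{Construction of greedy expansions}

We say that a convex function $\Phi$ on $X$ is a {\it $\mu$-function} if
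$$
\Phi\ge\Phi(0)=0,\qquad\rho(\Phi,X,u)\le\mu(u),\qquad
\Phi(x)\to\infty\ \text{ as }\ \|x\|\to\infty.
$$
Then $\Phi(x)\le2\mu(\|x\|)$, so $\Phi$ is Lipschitz on bounded sets. It is
Fr\'echet differentiable because $\mu(u)=o(u)$. Hence all its translates are
admissible. The first lemma turns a sequence of points into a realization.

\begin{Lemma}\label{L3.1}
Let $\Phi$ be a $\mu$-function, $\xi_0,\xi_1,\ldots\in X$, and let $c_n,r_n>0$
satisfy $\mu(c_n)=tbc_nr_n/2$. Put
$$
\ff_k:=(\xi_k-\xi_{k-1})/c_k,\qquad J(n,k):=\<-\Phi'(\xi_{n-1}),\ff_k\>/r_n.
$$
Assume the following.

{\rm(i)} $\|\ff_n\|\le1$, $J(n,n)=t$, and $|J(n,k)|<1$ for all $n$ and all
$k\ne n$.

{\rm(ii)} There is $g^*$ with $\|g^*\|\le1$ and $\<\Phi'(\xi_{n-1}),g^*\>=r_n$
for all $n$.

{\rm(iii)} The subspace $V:=\{v:\sup_n|\<\Phi'(\xi_{n-1}),v\>|/r_n<\infty\}$ is
dense.

\noindent Then there is a dictionary for which $G_n:=\xi_n-\xi_0$ is a
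realization of the GGA$(t,b,\mu)$ applied to $E:=\Phi(\xi_0+\cdot)$. This
dictionary contains all sufficiently small multiples of each $v\in V$. If
$t=1$, there is no other realization.
\end{Lemma}
\begin{proof}
Let $\D_0$ consist of all $g$ with $\|g\|\le1$ and
$|\<\Phi'(\xi_{n-1}),g\>|\le r_n$ for all $n$. Its span is $V$, and it contains
$\pm g^*$ and all $\ff_k$. For $t<1$ take $\D:=\D_0$; then
$E_\D(G_{n-1})=r_n$. For $t=1$ take $\D:=\{\pm\ff_k\}\cup\frac12\D_0$. Again
$E_\D(G_{n-1})=r_n$, and now the supremum is attained only at $\ff_n$.
\end{proof}

For a lower bound we need both (\ref{2.1}) and (\ref{2.2}) to be almost
equalities. We achieve this in separate variables. The next lemma deals with
(\ref{2.2}). It provides a curve whose parameter $s$ plays the role of $B_m$.
The speed of the curve tends to zero, which leaves almost the whole norm of
$\ff_m$ free for (\ref{2.1}). From now on
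$$
\e(s):=(\ln s)^{-3}.
$$

\begin{Lemma}\label{L3.2}
Let $0\le\theta<1$ and $\mu(u)=\ga u^q$. There exist a $\mu$-function $F$ on
$L_q:=L_q(2,\infty)$, a $C^1$ curve $x(s)\in L_q$, and a positive decreasing
$C^1$ function $r(s)$, $s\ge s_*$, with the following properties.

{\rm(a)} $F(x(s))\asymp s^{-\theta}$, $r(s)\asymp s^{-1-\theta}$,
$r'(s)/r(s)=O(1/s)$, and $\|x'(s)\|=O(1/s)$.

{\rm(b)} The function $Q(s,\sigma):=\<-F'(x(s)),x'(\sigma)\>/r(s)$ satisfies
$|Q|\le1$, and
$$
Q(s,\sigma)=\theta+\e(s)+O(1/s)\quad\text{for}\quad|\sigma-s|\le4.
$$

{\rm(c)} There is $g^*$ with $\|g^*\|\le1$ and $\<F'(x(s)),g^*\>=r(s)$ for all
$s\ge s_*$.

{\rm(d)} The set of $v$ with $\sup_s|\<F'(x(s)),v\>|/r(s)<\infty$ is dense and
contains the curve.
\end{Lemma}
\begin{proof}
It suffices to construct $F$ for some value of $\ga$ and to show that, with $F$
fixed, (c) holds with $\|g^*\|=O(1/s_*)$ as $s_*$ increases. Indeed, we can
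then pass to $F(\eta\,\cdot)$, $x(s)/\eta$, $g^*/\eta$ with a small $\eta>0$
and increase $s_*$. Below $s_*$ is sufficiently large.

{\it Case $\theta=0$.} Let $F(x):=\|x\|^q$. By (\ref{1.2}),
$\rho(F,L_q,u)\le b_qu^q$. Take a smooth $\chi\ge0$ supported in $[0,1]$ with
$\int\chi^q=1$, and put
$$
R(s):=R_0+\frac1{2q\ln^2s},\quad x(s)(v):=R(s)\chi(v-\ln s),\quad
r(s):=\frac{R(s)^{q-1}}s,
$$
where $R_0>0$. Properties (a) and (d) are clear; in (d) we use functions with
bounded support. The function $N(z):=\int\chi(v)^{q-1}\chi(v+z)\,dv$ is smooth
and supported in $[-1,1]$, and $N(0)=1$, $N'(0)=0$. Since
$R'(s)=-\e(s)/(qs)$, we have
$$
Q(s,\sigma)=\frac s\sigma\Bigl(\e(\sigma)N\bigl(\ln\tfrac s\sigma\bigr)
+qR(\sigma)N'\bigl(\ln\tfrac s\sigma\bigr)\Bigr).
$$
This gives (b) if $R_0$ is small. In (c) take $g^*(v):=C_0\exp(-v)$ for
$v>\ln s_*$ and $g^*(v):=0$ otherwise, where
$1/C_0=q\int\chi(v)^{q-1}\exp(-v)\,dv$.

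{\it Case $\theta>0$.} We prescribe the values $a(s)$ and the derivatives
$\Lambda(s)$ of $F$ on the curve and then interpolate. Write $\e:=\e(s)$ and
put
$$
\kappa:=\kappa(s):=\theta+\e(s),\quad
r(s):=s^{-1-\theta}\Bigl(1+\frac1{\ln s}\Bigr),\quad
a(s):=\int_s^\infty\kappa(u)r(u)\,du.
$$
Then $\kappa\le1$, $a(s)\asymp s^{-\theta}$, and
$a''(s)\asymp s^{-2-\theta}$. Differentiation of $sr(s)$ shows that
\begin{equation}\label{3.1}
sr(s)-a(s)=\int_s^\infty\Bigl(\frac{u^{-1-\theta}}{\ln^2u}-\e(u)r(u)\Bigr)du
\asymp\frac{s^{-\theta}}{\ln^2s}.
\end{equation}
Let $v_1:=s(1-2\e)$, $v_2:=v_1(1+\kappa)/\kappa\ge2v_1$, and
$$
T_s(\sigma):=\kappa(v_2-\sigma)_+-(1+\kappa)(v_1-\sigma)_+.
$$
This function equals $\sigma$ for $\sigma\le v_1$, has slope $-\kappa$ on
$[v_1,v_2]$, and vanishes after $v_2$. Take an even smooth probability density
$\chi$ supported in $[-1,1]$. Put $\chi_s(v):=(s\e)^{-1}\chi(v/(s\e))$ and
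$K(s,\cdot):=r(s)\,T_s*\chi_s$. Then $|\partial_\sigma K(s,\sigma)|\le r(s)$
and
\begin{equation}\label{3.2}
K(s,\sigma)=\begin{cases}r(s)\sigma,&\sigma\le s/2,\\
r(s)\kappa(v_2-\sigma),&|\sigma-s|\le s\e.\end{cases}
\end{equation}
In particular, $K(s,s)\ge(1-4\e)sr(s)$. The convolution of $(v_2-\cdot)_+$ with
$\chi_s$ is nonincreasing and equals $v_2-\sigma$ for $\sigma\le v_2-s\e$.
Since $T_s(\sigma)\le\kappa(v_2-\sigma)_+$ and $a'=-\kappa r$, it follows that
for all $\sigma$
\begin{equation}\label{3.3}
K(s,\sigma)\le\max\bigl\{K(s,s)+a'(s)(\sigma-s),\ \e sr(s)\bigr\}.
\end{equation}

With the weight $W(v):=v^{1+1/q}\ln v$ define, for $\sigma\ge0$ and $s\ge s_*$,
$$
x(\sigma)(v):=(v-\sigma)_+/W(v),
$$
$$
\Lambda(s)(v):=W(v)r(s)\bigl(\kappa\chi_s(v-v_2)-(1+\kappa)\chi_s(v-v_1)\bigr).
$$
Then $\<\Lambda(s),x(\sigma)\>=K(s,\sigma)$. The curve $x(\sigma)$ is bounded
in $L_q$, tends to $0$ as $\sigma\to\infty$, and satisfies
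$\|x'(\sigma)\|=O(1/\sigma)$. The function $\Lambda(s)$ is supported in
$[s/2,Cs]$ and is bounded by $Cs^{-\theta-1/p}\ln^4s$. Differentiation in $s$
multiplies this bound by at most $C/(s\e)$. Hence
\begin{equation}\label{3.4}
\|\Lambda(s)\|_p+s\|\Lambda'(s)\|_p\le Cs^{-\theta}\ln^7s.
\end{equation}

We claim that for all $s,\sigma\ge s_*$
\begin{equation}\label{3.5}
a(\sigma)-a(s)-\<\Lambda(s),x(\sigma)-x(s)\>\ge
\|\Lambda(s)-\Lambda(\sigma)\|_p^p.
\end{equation}
Let $z:=\min(s,\sigma)$ and $d:=\min(1,|s-\sigma|/z)$. By (\ref{3.3}) the left
side is at least the smaller of the numbers
$$
a(\sigma)-a(s)-a'(s)(\sigma-s),\qquad a(\sigma)+(1-5\e)sr(s)-a(s).
$$
The first is at least $cz^{-\theta}d^2$, by the bound for $a''$ on $[z,z+zd]$.
The second is at least $cz^{-\theta}\ln^{-2}z$, by (\ref{3.1}). By (\ref{3.4})
the right side of (\ref{3.5}) is at most $C(dz^{-\theta}\ln^7z)^p$. Since
$p\ge2$ and $\theta>0$, the claim follows for large $s_*$. By continuity it
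extends to $s,\sigma\in[s_*,\infty]$, where $a$, $x$, and $\Lambda$ are set
equal to $0$ at $\infty$.

For $w\in L_p$ and $y\in L_q$ put
$$
\Psi(w):=\sup_{s_*\le\sigma\le\infty}
\bigl(\<w,x(\sigma)\>-a(\sigma)+\|w-\Lambda(\sigma)\|_p^p\bigr),
$$
$$
F(y):=\sup_w\bigl(\<w,y\>-\Psi(w)\bigr).
$$
By (\ref{3.5}), $\Psi(\Lambda(s))=\<\Lambda(s),x(s)\>-a(s)$. We take
$w=\Lambda(s)$ for a lower bound on $F$, and $\sigma=s$ together with Young's
inequality for an upper bound. This gives
$$
0\le F(y)-a(s)-\<\Lambda(s),y-x(s)\>\le\|y-x(s)\|^q.
$$
Thus $F(x(s))=a(s)$ and $F'(x(s))=\Lambda(s)$, and the case $s=\infty$ gives
$F\ge F(0)=0$. Since $\Psi$ is bounded on the unit ball, $F(y)\ge\|y\|-C$.
Clarkson's inequality, applied to each term of the supremum, gives
$$
\Psi(w+w')+\Psi(w-w')\ge2\Psi(w)+2\|w'\|_p^p.
$$
Therefore
$$
F(y+y')+F(y-y')-2F(y)\le2\sup_{w'}\bigl(\<w',y'\>-\|w'\|_p^p\bigr)\le2\|y'\|^q,
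$$
that is, $\rho(F,L_q,u)\le u^q$.

Property (a) has been checked. Property (b) follows from
$Q=-\partial_\sigma K/r(s)$ and (\ref{3.2}). By (\ref{3.2}) we can take
$g^*:=2x(s_*/2)/s_*$ in (c). Finally, the set in (d) contains all functions
with bounded support. It contains the curve because
$|K(s,\sigma)|\le\sigma r(s)$.
\end{proof}

We shall use Lemma \ref{L3.2} in a discrete form. Given a large $s_0\ge s_*$
and numbers $c_n\in(0,1]$, put
\begin{equation}\label{3.6}
s_n:=s_{n-1}+(1-1/s_{n-1})c_n,\qquad r_n:=r(s_{n-1}),\qquad x_n:=x(s_n),
\end{equation}
$$
J_0(n,k):=\<-F'(x_{n-1}),x_k-x_{k-1}\>/(c_kr_n).
$$
The number $J_0(n,k)$ is $1-1/s_{k-1}$ times the mean value of
$Q(s_{n-1},\cdot)$ on $[s_{k-1},s_k]$. Hence, with $s:=s_{n-1}$,
\begin{equation}\label{3.7}
\|x_n-x_{n-1}\|=O(c_n/s),\qquad|J_0(n,k)|<1\ \text{ for all }k,
\end{equation}
\begin{equation}\label{3.8}
J_0(n,k)=\theta+\e(s)+O(1/s)\quad\text{if}\quad|s_{k-1}-s|\le3.
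\end{equation}
Here and below the constants in $O(\cdot)$ do not depend on $n$, $k$, or $s_0$.
Note that every negative power of $s$ is $o(\e(s)^2)$.

\section{Lower bounds for the rate of convergence of the GGA$(t,b,\mu)$}

In this section $X:=L_q\oplus\ell_q\oplus\ell_q$ with the norm
$(\|x\|^q+\|y\|^q+\|z\|^q)^{1/q}$. It is an $L_q$ space, and for $q=2$ it is
the separable Hilbert space.

\begin{Theorem}\label{T4.1}
Let $\mu(u)=\ga u^q$, $t\in(0,1]$, $b>0$, and $\theta:=t(1-b/b_q)_+$. There
exist an admissible function $E$ with $\rho(E,X,u)\le\mu(u)$, a dictionary that
contains a minimizer of $E$, a constant $c>0$, and a realization of the
GGA$(t,b,\mu)$ such that
$$
E(G_m)-\min E\ge cm^{-\frac{\theta(q-1)}{q+\theta}},\qquad m=1,2,\dots.
$$
In particular, for $b\ge b_q$ the algorithm diverges. If $t=1$, there is no
other realization.
\end{Theorem}
\begin{proof}
Multiplying $E$ and $\mu$ by the same constant does not change the algorithm,
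so we assume $2\ga=b_q/q$. Put $\nu:=tb/b_q$; then $0<t-\theta\le\nu$. Take
$F$, $x(s)$, $r(s)$ from Lemma \ref{L3.2} and let
$$
c(s):=(q\nu r(s))^{1/(q-1)}\asymp s^{-(1+\theta)/(q-1)}.
$$
In particular, $c(s)=O(1/s)$. We use (\ref{3.6}) with $c_n:=c(s_{n-1})$ and a
large integer $s_0$. Then $\mu(c_n)=tbc_nr_n/2$. The increments of
$s_n^{(q+\theta)/(q-1)}$ lie between two positive constants. Hence for fixed
$s_0$
\begin{equation}\label{4.1}
F(x_n)\asymp s_n^{-\theta}\asymp n^{-\frac{\theta(q-1)}{q+\theta}},\qquad
n\ge1.
\end{equation}

{\it Step 1. A cycle on which (\ref{1.1}) is almost an equality.} Let $e_j$ be
the unit vectors of $\R^M$, indexed modulo $M$, and let $\mathbf 1$ be their
sum. Define $P_n\in\R^M$ by $P_n(j):=\{(j-n)/M\}$, where $\{\cdot\}$ is the
fractional part. Then
\begin{equation}\label{4.2}
P_k-P_{k-1}=e_{k-1}-\mathbf 1/M,\qquad\|P_k-P_{k-1}\|_q^q\le1+M^{1-q}.
\end{equation}
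With powers taken coordinatewise we have
$$
\pi(n,k):=\<-P_{n-1}^{q-1},P_k-P_{k-1}\>
=\frac1M\sum_{l=0}^{M-1}\Bigl(\frac lM\Bigr)^{q-1}
-\Bigl\{\frac{k-n}M\Bigr\}^{q-1}.
$$
The first term lies in $[1/q-1/M,1/q]$, and $1-1/q\le1/q$. Therefore
\begin{equation}\label{4.3}
|\pi(n,k)|\le1/q+1/M,\qquad|\pi(n,n)-1/q|\le1/M.
\end{equation}

{\it Step 2. The trajectory.} Split the coordinates of the first copy of
$\ell_q$ into blocks of sizes $M_i:=\lceil\sqrt i\,\rceil$, $i=s_0,s_0+1,\dots$.
Let $P_n^i$ be the above cycle in the $i$th block, and let $\pi_i(n,k)$ be the
corresponding numbers. Fix a Lipschitz function $\psi\ge0$ that vanishes
outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\psi(s-i)^q=1$. For
$s\ge s_0$ define $A(s)>0$ and $A_i(s)$ by
$$
A(s)^q:=q\bigl(t-\theta-\e(s)-\e(s)^2\bigr)r(s)c(s),\qquad
A_i(s):=A(s)\psi(s-i).
$$
Since $c(s)^q=q\nu r(s)c(s)$, we have
\begin{equation}\label{4.4}
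\sum_iA_i(s)^q=A(s)^q\le(1-\e(s)/\nu)c(s)^q.
\end{equation}
The logarithmic derivatives of $A$ and $c$ are $O(1/s)$. Let $e_0,e_1,\dots$
now denote the unit vectors of the second copy of $\ell_q$. Put
$\xi_n:=(x_n,y_n,z_n)$, where
$$
y_n:=\sum_iA_i(s_n)P_n^i,\qquad
z_n:=\bigl(4\e(s_n)^2r(s_n)c(s_n)\bigr)^{1/q}e_n.
$$
The variable $y$ follows the cycles. The variable $z$ will make $J(n,n)$
exactly equal to $t$.

With $\sigma:=s_{k-1}$ we can write
\begin{equation}\label{4.5}
y_k-y_{k-1}=\sum_iA_i(\sigma)(P_k^i-P_{k-1}^i)+\Delta_k,\qquad
\|\Delta_k\|_{\ell_1}=O(c_k\sigma^{-1/2}).
\end{equation}
Indeed, $\Delta_k=\sum_i(A_i(s_k)-A_i(\sigma))P_k^i$ has $O(\sqrt\sigma)$
nonzero coordinates, each of size $O(c_k^2)=O(c_k/\sigma)$. From (\ref{3.7}),
(\ref{4.2}), (\ref{4.4}), and (\ref{4.5}) we get, for large $s_0$,
\begin{equation}\label{4.6}
\|\xi_k-\xi_{k-1}\|^q/c_k^q\le1-\e(\sigma)/\nu+O(\e(\sigma)^2)\le1.
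\end{equation}

{\it Step 3. The function.} We modify the extremal function of Lemma \ref{L1.1}
in order to have bounded level sets. Let $h_0(x):=x_+^q/q$ for $x\le1$ and
$h_0(x):=x-1/p$ for $x>1$. The function $x_+^q/q-h_0(x)$ is convex, and
$0\le h_0'\le1$. So by (\ref{1.2}) the second differences of $h_0$ with step
$u>0$ are at most $\min(2\ga u^q,u)$. Those of $h_1(x):=(|x|-L)_+^q/(4q)$,
$L>1$, are at most $\ga u^q$. Both can be nonzero at the same point only if
$2u\ge L-1$. Choose $L$ so large that $u\le\ga u^q$ for such $u$. Then
$h:=h_0+h_1\ge0$ has second differences at most $2\ga u^q$, equals $x^q/q$ on
$[0,1]$, and satisfies $h(x)\ge\delta|x|^q-C$ with some $\delta>0$.

Let $d_i:=\max_{s\ge s_0}A_i(s)$, denote by $y(i,j)$ the coordinates of $y$ in
the $i$th block, and put
$$
H(y):=\sum_i\sum_{j=1}^{M_i}d_i^qh(y(i,j)/d_i),\qquad
Z(z):=\frac1q\sum_{n\ge0}w_n|z(n)|^q.
$$
The weights $w_n\in[1/8,1/2]$ will be chosen in Step 4. We have
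$\sum_iM_id_i^q\le C\sum_ii^{1/2-p}<\infty$, and so
$H(y)\ge\delta\|y\|^q-C$. The moduli of smoothness of $F$, $H$, and $Z$ are at
most $\ga u^q$; for $Z$ this follows from (\ref{1.2}). By the choice of the
norm of $X$,
$$
\Phi(x,y,z):=F(x)+H(y)+Z(z)
$$
is a $\mu$-function. Also, $H'(y_n)=y_n^{q-1}$.

{\it Step 4. The greedy condition.} Write $J=J_0+J_1+J_2$, where the three
terms come from $F$, $H$, and $Z$. Fix $n$ and put $s:=s_{n-1}$, $\e:=\e(s)$,
$\sigma:=s_{k-1}$. If $|\sigma-s|>3$, then $J_1(n,k)=J_2(n,k)=0$, because the
supports are disjoint. In this case $|J(n,k)|<1$ by (\ref{3.7}).

Let $|\sigma-s|\le3$. The coordinates of $H'(y_{n-1})$ do not exceed
$c(s)^{q-1}=q\nu r_n$. So (\ref{4.5}) gives
$$
J_1(n,k)=\frac1{c_kr_n}\sum_iA_i(s)^{q-1}A_i(\sigma)\pi_i(n,k)+O(s^{-1/2}).
$$
By H\"older's inequality $\sum_iA_i(s)^{q-1}A_i(\sigma)\le A(s)^{q-1}A(\sigma)$,
with equality for $k=n$. Now (\ref{4.3}) and the definition of $A$ yield
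\begin{align*}
|J_1(n,k)|&\le t-\theta-\e-\e^2+O(s^{-1/2}),\\
J_1(n,n)&=t-\theta-\e-\e^2+O(s^{-1/2}).
\end{align*}
Further,
$$
J_2(n,n)=4w_{n-1}\e^2,\qquad J_2(n,n-1)=-4w_{n-1}\e^2c_n/c_{n-1},
$$
and $J_2(n,k)=0$ for all other $k$. By (\ref{3.8}),
$$
J(n,n)=t+(4w_{n-1}-1)\e^2+O(s^{-1/2}),
$$
where the last term does not depend on the weights. For large $s_0$ we can
therefore choose $w_{n-1}\in[1/8,1/2]$ so that $J(n,n)=t$. For $k\ne n$ we then
have $-2\e^2\le J_2(n,k)\le0$, and
$$
-t+2\theta+2\e-\e^2-Cs^{-1/2}\le J(n,k)\le t-\e^2+Cs^{-1/2}.
$$
Thus $|J(n,k)|<1$. Together with (\ref{4.6}) this proves condition (i) of
Lemma \ref{L3.1}.

{\it Step 5. Conclusion.} Condition (ii) holds with $(g^*,0,0)$. Each
coordinate of $H'(y_n)$ and $Z'(z_n)$ is nonzero for only finitely many $n$. By
Lemma \ref{L3.2}(d), condition (iii) holds and $\xi_0\in V$. Lemma \ref{L3.1}
gives a realization with
$$
E(G_m)-\min E=\Phi(\xi_m)\ge F(x_m).
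$$
The minimizer $-\xi_0$ satisfies $-\xi_0/B\in\D$ for some $B>0$. We replace $E$
by $B^{-q}E(B\,\cdot)$. The bound on the modulus of smoothness is preserved,
the minimizer now belongs to $\D$, and realizations are divided by $B$. The
theorem follows from (\ref{4.1}).
\end{proof}

By Theorem \ref{T2.1}, for $b<b_q$ the error in this example has exactly the
stated order. The exponent increases to $t(q-1)/(q+t)$ as $b\to0$. So the
supremum over $b$ of the exponents in Theorem \ref{T1.2} is sharp, although
none of these exponents is sharp for its own $b$.

\section{Divergence of the GGA$(t,1,\mu)$}

Since $b_q\to1$ as $q\to1$, one may expect divergence at $b=1$ for majorants
close to linear. This does not follow from Theorem \ref{T4.1}, where the space
depends on $q$. We keep the curve of Lemma \ref{L3.2} and replace the cycles
by a different construction.

\begin{Theorem}\label{T5.1}
Let $\mu(u):=u/\ln(1+1/u)$ and $t\in(0,1]$. There exist a Banach space $X$
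isomorphic to $\ell_2$, an admissible function $E$ with
$\rho(E,X,u)\le\mu(u)$, a dictionary, and a realization of the GGA$(t,1,\mu)$
such that
$$
\inf_mE(G_m)>\min E.
$$
If $t=1$, there is no other realization.
\end{Theorem}
\begin{proof}
Let $\omega(u):=\mu(u)/u$. This function increases, and $\omega(u)\ge u$. The
inverse of $2\omega$ is
$$
U(w):=\frac1{\exp(2/w)-1},
$$
and $U(w)/w$ increases. We claim that for some $\delta\in(0,1/4]$
\begin{equation}\label{5.1}
w(u-U(w))\le2\mu(u)-2\delta u^2,\qquad0<w\le1,\quad u>0.
\end{equation}
If $w\le\frac32\omega(u)$, this follows from $\mu(u)\ge u^2$. If
$w\ge2\omega(u)$, the left side is nonpositive. In the remaining case $u<1$,
$wu\le2\mu(u)$, and
$$
wU(w)\ge\omega(u)U\bigl(\tfrac32\omega(u)\bigr)\ge\omega(u)(u/2)^{4/3}
\ge2\delta u^2
$$
for a suitable $\delta$. This proves (\ref{5.1}).

Let $Y$ be $\ell_2$ with the equivalent norm whose dual norm is
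$$
\|d\|_*:=\max\bigl(\|d\|_\infty,\|d\|_2/2\bigr).
$$
Then $\|e_j\|_Y=1$ and $\|y\|_Y\ge\|y\|_2$. Let $X:=L_2\oplus Y$ with the norm
$\|x\|+\|y\|_Y$.

{\it Step 1. The trajectory.} Apply Lemma \ref{L3.2} with $q=2$, $\ga=1$, and
$\theta=0$. We use (\ref{3.6}) with $c_n:=U(tr_n)$ and a large $s_0$. Then
$\mu(c_n)=tc_nr_n/2$, and $\{c_n\}$ decreases. Since $U(tr(s))$ is positive and
continuous, $s_n\to\infty$. Since it decays exponentially in $s$, we have
$\sum c_n^2\le2\sum c_n(s_n-s_{n-1})<\infty$. Put
$$
\e_n:=\e(s_{n-1}),\qquad w_n:=\frac{(t-J_0(n,n))r_n}{1-\e_n^2},\qquad
u_n:=U(w_n).
$$
By (\ref{3.8}), $0<w_n\le(1-\e_n/2)tr_n\le1$. Hence
\begin{equation}\label{5.2}
\frac{u_n}{c_n}\le\exp\Bigl(\frac2{tr_n}-\frac2{w_n}\Bigr)
\le\exp(-\e_n/r_n)=O(1/s_{n-1}).
\end{equation}
Define $\xi_n:=(x_n,y_n)$, where $y_0:=-4u_1e_1$ and
$$
y_n:=y_{n-1}+(1-\e_n^2)c_ne_n-4u_{n+1}e_{n+1}.
$$
By (\ref{3.7}) and (\ref{5.2}),
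$\|\xi_n-\xi_{n-1}\|/c_n\le1-\e_n^2+O(1/s_{n-1})\le1$. The $n$th coordinate of
$y_{n-1}$ equals $-4u_n$, and all its other coordinates are nonnegative. All
the $y_n$ lie in a closed Euclidean ball $B$ centered at $0$.

{\it Step 2. The function.} Put
$$
H(y):=\sup\Bigl\{-\sum_jw_j\bigl(\lambda_jy(j)+2u_j\lambda_j^2\bigr):\
\lambda_j\ge0,\ \sum_j\lambda_j\le1\Bigr\}.
$$
This function is convex and Lipschitz, and $H\ge H(0)=0$. At $y_{n-1}$ the
supremum is attained at $\lambda=e_n$, so $-w_ne_n$ is a subgradient there.

We estimate the second differences. Given $\lambda$ and $\lambda'$ for the
points $y+v$ and $y-v$, we use $(\lambda+\lambda')/2$ for the point $y$. With
$d_j:=w_j(\lambda_j'-\lambda_j)$ this gives
\begin{equation}\label{5.3}
H(y+v)+H(y-v)-2H(y)\le\sup_{\lambda,\lambda'}
\Bigl(\<d,v\>-\sum_j\frac{U(w_j)}{w_j}d_j^2\Bigr).
\end{equation}
Let $d\ne0$ and $w:=\|d\|_*$. We have $|d_j|\le w_j$ and
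$\sum_j(\lambda_j'-\lambda_j)^2\le2$, so $w\le1$. Moreover,
$$
\sum_{j:\,w_j\ge w}d_j^2\ge w^2.
$$
Indeed, if $w=|d_j|$ for some $j$, then $w_j\ge w$. Otherwise
$\|d\|_2^2=4w^2$, and the indices with $w_j<w$ contribute at most $2w^2$. Thus
the expression under the supremum in (\ref{5.3}) is at most $w(\|v\|_Y-U(w))$.
By (\ref{5.1}) the left side of (\ref{5.3}) is at most
$2\mu(\|v\|_Y)-2\delta\|v\|_Y^2$.

The squared Euclidean distance to $B$ has second differences at most
$2\|v\|_2^2$. Also, $u^2\le\mu(u)$ and $\mu(u)+\mu(u')\le\mu(u+u')$. It follows
that
$$
\Phi(x,y):=F(x)+H(y)+\delta\operatorname{dist}_2(y,B)^2
$$
is a $\mu$-function on $X$, and $\Phi'(\xi_{n-1})=(F'(x_{n-1}),-w_ne_n)$.

{\it Step 3. The greedy condition.} By the choice of $w_n$,
$$
J(n,n)=J_0(n,n)+(1-\e_n^2)w_n/r_n=t.
$$
By (\ref{3.8}) and (\ref{5.2}),
$$
J(n,n-1)=J_0(n,n-1)-\frac{4u_nw_n}{c_{n-1}r_n}=O(\e_n).
$$
For all other $k$ we have $|J(n,k)|=|J_0(n,k)|<1$. So condition (i) of Lemma
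\ref{L3.1} holds for large $s_0$. Conditions (ii) and (iii) follow from Lemma
\ref{L3.2}(c),(d), as in the proof of Theorem \ref{T4.1}. We obtain a
realization with $\min E=0$ and $E(G_m)\ge F(x_m)\asymp1$.
\end{proof}

By Theorem \ref{T1.1}, the algorithm converges for the same function,
dictionary, and majorant as soon as $b<1$. By Theorem \ref{T2.1}, no such
example exists for a power majorant. We do not determine here the exact class
of majorants for which $b=1$ guarantees convergence.

\end{document}
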